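\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{On Cox--Kemperman moment inequalities for centered random matrices and free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cox and Kemperman (1983) and Ruzankin (2014) gave sufficient conditions on $f$ under which
$\E f(\xi)+\E f(\eta)\le \E f(\xi+\eta)$ for independent centered real random variables.
We ask for which $f$ this inequality holds for Hermitian random matrices, with $\tr f$ in place of $f$.
Among continuous functions that vanish and are differentiable at zero, these are exactly the functions
$f(t)=bt+ct^2+g(t^3)$ with convex $g$. The answer is the same for every matrix size $n\ge2$ and for the free
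convolution of compactly supported centered measures. When $f'$ is locally absolutely continuous, the criterion is
Ruzankin's condition averaged over one of its parameters.

We also solve the analogous problem for symmetrically distributed matrices, and show that for $n\ge 2$ a continuous
function satisfying Utev's inequality with all matrix shifts is a polynomial of degree at most four.
Finally, we carry the sharp Cox--Kemperman constants over to the Schatten norms of order $\rho\ge1$.
\end{abstract}

\maketitle

\section{Introduction and formulation of the results}

Cox and Kemperman studied pairs of integrable random variables with
\begin{equation}\label{ck}
\E(\xi|\eta)=0,\qquad \E(\eta|\xi)=0\quad\mbox{a.s.}
\end{equation}
Independent centered pairs are the main example. We first recall five results for real $\xi$ and $\eta$.

{\bf Theorem A} [Cox and Kemperman, 1983]. {\it
For $\rho\ge1$, let $A_\rho$ and $B_\rho$ be the best constants in
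$$A_\rho(\E|\xi|^\rho+\E|\eta|^\rho)\le \E|\xi+\eta|^\rho\le B_\rho(\E|\xi|^\rho+\E|\eta|^\rho)$$
for independent centered $\xi,\eta$ with finite moments of order $\rho$. The same constants serve under $(\ref{ck})$.
}

Cox and Kemperman also computed these constants. In particular, $A_1=1/2$, $B_1=1$, $A_\rho<1$ for $2<\rho<3$,
and $A_\rho=1$ for $\rho\ge3$.

{\bf Theorem B} [Cox and Kemperman, 1983]. {\it
If $f(0)\le0$ and $f''$ exists and is convex on $\R$, then
\begin{equation}\label{sc}
\E f(\xi)+\E f(\eta)\le\E f(\xi+\eta)
\end{equation}
for every pair satisfying $(\ref{ck})$ with integrable $f'(\xi)$ and $f'(\eta)$.
}

{\bf Theorem C} [Utev, 1985]. {\it
Suppose that $f''$ exists everywhere. It is convex if and only if
$\E f(z+\xi)+\E f(z+\eta)\le f(z)+\E f(z+\xi+\eta)$ for all real $z$ and all independent bounded centered $\xi,\eta$.
}

{\bf Theorem D} [Figiel, Hitczenko, Johnson, Schechtman, and Zinn, 1997]. {\it
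If $f(t)=g(t^2)$, where $u\mapsto g(|u|)$ is convex and $g(0)\le0$, then $(\ref{sc})$ holds for independent symmetric $\xi,\eta$.
}

As in Ruzankin (2014), \emph{twice differentiable} will mean that $f'$ exists everywhere and is locally absolutely continuous.

{\bf Theorem E} [Ruzankin, 2014]. {\it
Suppose that $f$ is twice differentiable, $f(0)\le0$, and
\begin{equation}\label{ruz}
f''(x)+f''(y)\ge f''(x+\gamma)+f''(y-\gamma),\qquad x<0<y,\quad 0<\gamma<y-x,
\end{equation}
wherever these derivatives are defined. Then $(\ref{sc})$ holds for all independent centered $\xi,\eta$ for which the three expectations exist.
}

Which of these statements remain true when the summands do not commute? Let $\xi$ and $\eta$ be random Hermitian
$n\times n$ matrices. We study the inequality
\begin{equation}\label{main}
\E\tr f(\xi)+\E\tr f(\eta)\le\E\tr f(\xi+\eta).
\end{equation}
We say that \emph{the expectations exist} if the matrices $f(\xi)$, $f(\eta)$ and $f(\xi+\eta)$ are integrable.
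The proof of Theorem~E writes a centered distribution as a mixture of centered two-point distributions, which is
in general impossible for matrices. Nevertheless, (\ref{main}) has a simple criterion.
Below, $\boxplus$ denotes free additive convolution.

{\bf Theorem 1.} {\it
Let $f$ be continuous on $\R$ and differentiable at zero, with $f(0)=0$. The following four conditions are equivalent.

$1)$ There are real numbers $b,c$ and a convex function $g$ on $\R$ such that
\begin{equation}\label{cube}
f(t)=bt+ct^2+g(t^3).
\end{equation}

$2)$ For every $n$ and all random Hermitian $n\times n$ matrices satisfying $(\ref{ck})$, inequality $(\ref{main})$
holds whenever the expectations exist.

$3)$ Inequality $(\ref{main})$ holds for all independent centered random $2\times2$ matrices $\xi,\eta$, each of which
takes two values, both real symmetric.

$4)$ For all compactly supported centered probability measures $\mu,\nu$ on $\R$,
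$$\int f\,d\mu+\int f\,d\nu\le\int f\,d(\mu\boxplus\nu).$$
}

Thus the cube plays the same part for centered summands as the square does in Theorem~D.
Adding zero rows and columns shows that every fixed size $n\ge2$ gives the same class.
The size $n=1$ gives a strictly larger class, as we show in Appendix~A.
Differentiability at zero cannot be dropped: $f(t)=-|t|$ satisfies 2), by the triangle inequality for the trace norm,
but not 1).

{\bf Corollary 1.} {\it
For twice differentiable $f$ with $f(0)=0$, the conditions of Theorem~$1$ are equivalent to
\begin{equation}\label{hh}
f''(x)+f''(y)\ge\frac{2}{y-x}\int_x^y f''(t)\,dt\qquad\mbox{for almost all }x<0<y.
\end{equation}
}

Condition (\ref{hh}) is the average of (\ref{ruz}) over $\gamma$. So the functions of Theorems~B and~E satisfy
(\ref{main}); a negative value of $f(0)$ only helps.
Even for $n=1$ this goes beyond both theorems. When the expectations exist, Theorem~B needs no integrability of
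$f'(\xi)$ and $f'(\eta)$, and independence in Theorem~E can be weakened to (\ref{ck}).
The class of functions is also wider. For example, $f'(t)=t^2\min\{(t-1)_+,1\}$ defines a function of the form
(\ref{cube}). Here $f''$ vanishes on the negative half-line and jumps down at $t=2$, so (\ref{ruz}) fails.

For a rectangular matrix $X$, put $|X|=(X^*X)^{1/2}$ and $\|X\|_\rho^\rho=\tr|X|^\rho$.

{\bf Corollary 2.} {\it
Let $\Phi\ge0$ be a function on $[0,\infty)$ such that $\Phi(0)=0$ and $\Phi(u^{1/3})$ is convex. Then, for independent
centered complex random matrices $\xi_1,\dots,\xi_k$ of the same size,
$$\sum_{j=1}^k\E\tr\Phi(|\xi_j|)\le\E\tr\Phi(|\xi_1+\dots+\xi_k|).$$
}

The exponent $1/3$ cannot be increased, since $A_\rho<1$ for $2<\rho<3$.

The closest matrix result known to us is the inequality of Rotfel'd (1969):
\begin{equation}\label{rot}
\tr g(P)+\tr g(Q)\le\tr g(P+Q)
\end{equation}
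for positive semidefinite $P,Q$ and continuous convex $g$ with $g(0)=0$. There too, $2\times2$ matrices show that
scalar superadditivity is not enough (Bourin and Lee, 2012, Remark~3.10).
Cadilhac and Ricard (2019) estimated sums of free variables in symmetric spaces up to universal constants.
Hein\"avaara (2026) proved that $\int f\,d(\mu\boxplus\nu)\le\int f\,d(\mu*\nu)$ for compactly supported $\mu,\nu$ when
$f^{(4)}\ge0$, and Kumar and Meka (2026) gave a finite-dimensional version. Theorem~1 supplies a bound from the other side.
If in addition $\mu,\nu$ are centered and $f(0)=0$, then free convolution lies between the two sides of (\ref{sc}):
$$\int f\,d\mu+\int f\,d\nu\le\int f\,d(\mu\boxplus\nu)\le\int f\,d(\mu*\nu).$$

The next three theorems are the matrix counterparts of Theorems~D, C and~A.

{\bf Theorem 2.} {\it
Let $f$ be continuous, $f(0)=0$, and $n\ge2$. The function $f(\sqrt u)+f(-\sqrt u)$ is convex on $[0,\infty)$ if and only if
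$(\ref{main})$ holds for all independent symmetrically distributed random Hermitian $n\times n$ matrices for which the
expectations exist.
}

That convexity is sufficient is essentially known; see Hirzallah and Kittaneh (2002). The point here is that it is necessary.

{\bf Theorem 3.} {\it
Let $f$ be continuous and $n\ge2$. The inequality
\begin{equation}\label{shift}
\E\tr f(Z+\xi)+\E\tr f(Z+\eta)\le\tr f(Z)+\E\tr f(Z+\xi+\eta)
\end{equation}
holds for all Hermitian $n\times n$ matrices $Z$ and all independent bounded centered Hermitian $\xi,\eta$ if and only if
$f$ is a polynomial of degree at most $4$ with $f^{(4)}\ge0$.
}

In contrast, if $Z$ is a multiple of the identity, then Corollary~1 gives (\ref{shift}) for every $f$ with convex $f''$.

{\bf Theorem 4.} {\it
Let $\rho\ge1$, and let complex random matrices $\xi,\eta$ of the same size satisfy $(\ref{ck})$ and have finite moments
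of order $\rho$. Then
$$A_\rho(\E\|\xi\|_\rho^\rho+\E\|\eta\|_\rho^\rho)\le\E\|\xi+\eta\|_\rho^\rho\le
B_\rho(\E\|\xi\|_\rho^\rho+\E\|\eta\|_\rho^\rho).$$
}

These constants are sharp in every size, since they are sharp for real variables. Theorem~4 rests on the following result,
which is not used elsewhere in the paper.

{\bf Theorem F} [Hein\"avaara, 2025]. {\it
For Hermitian matrices $X,Y$ and $\rho>0$, there is a positive measure $m$ on $\R^2$ such that
$\tr|sX+tY|^\rho=\int|sx+ty|^\rho\,dm(x,y)$ for all real $s,t$.
}

\section{Proofs}

We write $\|X\|$ for the operator norm and $h[x_0,\dots,x_k]$ for a divided difference of $h$. Divided differences are
symmetric in their nodes, and
\begin{equation}\label{dd}
h[x_2,y_2]-h[x_1,y_2]-h[x_2,y_1]+h[x_1,y_1]=(x_2-x_1)(y_2-y_1)\,h[x_1,x_2,y_1,y_2].
\end{equation}

\subsection{Proof of Theorem 1: sufficiency of condition $1)$}

Let $g$ be convex with $g(0)=0$. For $t\ne0$ put $q(t)=3g'(t^3)$, taking the left derivative if $t>0$ and the right
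derivative if $t<0$. Then $q$ is nondecreasing. Put
$$F(t)=g(t^3),\qquad \varphi(t)=t^2q(t),\qquad\varphi(0)=0,$$
so that $F(t)=\int_0^t\varphi(s)\,ds$. We prove a pointwise inequality whose extra terms have mean zero under (\ref{ck}),
a device that goes back to Cox and Kemperman (1983).

{\bf Lemma 1.} {\it For all Hermitian matrices $X,Y$,}
\begin{equation}\label{pt}
\tr F(X+Y)\ge\tr\big(F(X)+F(Y)+\varphi(X)Y+\varphi(Y)X\big).
\end{equation}

{\it Proof.} With $\sigma$ the positive measure $g''$, we have
$$g(u)=g'(0-)u+\int_{[0,\infty)}(u-r)_+\,\sigma(dr)+\int_{(-\infty,0)}(r-u)_+\,\sigma(dr).$$
Both sides of (\ref{pt}) are linear in $g$, and they are equal for $g(u)=u$. Changing the signs of $X$ and $Y$ turns
$(r-u)_+$ into $(u+r)_+$. So it is enough to treat $g(u)=(u-r)_+$ with $r\ge0$.

For $s\ge0$ and real $z$,
$$(z^3-r)_+\ge3s^2z-2s^3-r\,{\bf 1}\{s>0\}.$$
This is clear for $s=0$, and for $s>0$ it follows from $z_+^3\ge3s^2z-2s^3$.
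Let $S\ge0$ and $Z$ be Hermitian, with eigenvalues $s_i,z_j$ and orthonormal eigenvectors $u_i,v_j$.
As in the usual proof of Klein's inequality, multiply the inequality for $(s_i,z_j)$ by $|\langle u_i,v_j\rangle|^2$ and sum.
This gives
\begin{equation}\label{young}
\tr F(Z)\ge3\tr S^2Z-2\tr S^3-r\rank S.
\end{equation}

Put $P=X{\bf 1}\{X^3>r\}$ and $Q=Y{\bf 1}\{Y^3>r\}$. These matrices are positive semidefinite, and
$$\tr F(X)=\tr P^3-r\rank P,\qquad\varphi(X)=3P^2,$$
with the same relations for $Y$ and $Q$. Take $S=P+Q$ and $Z=X+Y$. Since $P(X-P)=(X-P)P=0$, cyclicity of the trace gives
$\tr S^2(X-P)=\tr Q^2(X-P)$. Likewise $\tr S^2(Y-Q)=\tr P^2(Y-Q)$. Hence
\begin{align*}
3\tr S^2Z-2\tr S^3&=\tr S^3+3\tr Q^2(X-P)+3\tr P^2(Y-Q)\\
&=\tr(P^3+Q^3+3P^2Y+3Q^2X).
\end{align*}
As $\rank S\le\rank P+\rank Q$, inequality (\ref{young}) yields (\ref{pt}). The lemma is proved.

\medskip
$1)\Rightarrow2)$. By Lemma~1,
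\begin{equation}\label{pt2}
\tr\big(f(\xi+\eta)-f(\xi)-f(\eta)\big)\ge2c\tr\xi\eta+\tr\varphi(\xi)\eta+\tr\varphi(\eta)\xi.
\end{equation}
If the three terms on the right are integrable, then each has mean zero by (\ref{ck}), and (\ref{main}) follows.

We check this integrability when $q$ is bounded. If $q\equiv0$, then $\varphi=0$, and either $c=0$ or $\xi,\eta$ are square
integrable. Otherwise $q(+\infty)>0$ or $q(-\infty)<0$. Passing to $f(-t),-\xi,-\eta$ if necessary, assume that $q(+\infty)>0$.
Then $f(t)\sim q(+\infty)t^3/3$ as $t\to+\infty$, so $\tr\xi_+$ and $\tr\eta_+$ have finite third moments.

We claim that
\begin{equation}\label{gr}
|\varphi(t)|\le C\big(1+|t|+|f(t)|^{2/3}\big).
\end{equation}
This is clear on a half-line on which $q$ has a nonzero limit at infinity. There remains the case $q(-\infty)=0$, $t\le-1$.
Then $q\ge0$, and monotonicity of $q$ gives $|F(t)|\ge|t|\varphi(t)/3$. Therefore
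$$0\le\varphi(t)\le3|b|+3|ct|+3|f(t)|/|t|,$$
and (\ref{gr}) follows because $|f(t)|^{1/3}=O(|t|)$.

Next, $\|\eta\|\le\tr|\eta|=2\tr\eta_+-\tr\eta$. So (\ref{ck}) implies
$$\E\,w(\xi)\|\eta\|\le2\,\E\,w(\xi)\tr\eta_+$$
for every nonnegative measurable scalar function $w$, and the same with $\xi$ and $\eta$ interchanged.
By H\"older's inequality,
$$\E\|\xi\|\|\eta\|\le4\,\E(\tr\xi_+\tr\eta_+)<\infty,\qquad
\E\|f(\xi)\|^{2/3}\|\eta\|\le2\,\E\|f(\xi)\|^{2/3}\tr\eta_+<\infty.$$
With (\ref{gr}), this gives $\E\|\varphi(\xi)\|\|\eta\|<\infty$. The last term of (\ref{pt2}) is treated in the same way.
Thus (\ref{main}) holds for bounded $q$.

In general, let $f_N$ be given by (\ref{cube}) with $g$ replaced by the convex function
$$g_N(u)=\int_0^u\max\{-N,\min\{g'(v),N\}\}\,dv.$$
Then $f_N\to f$ pointwise, and $f_{N_0}\le f_N\le f$ for $N\ge N_0$ if $N_0$ is large.
On a half-line on which $g'$ is bounded, $f_{N_0}=f$ for large $N_0$. On a half-line on which $g'$ is unbounded,
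$f_{N_0}$ tends to $+\infty$ and so is bounded below. Hence $|f_N|\le|f|+C$ for all $N\ge N_0$.
We apply the bounded case to $f_N$ and use dominated convergence.

\medskip
The implication $2)\Rightarrow3)$ is obvious.

\medskip
$2)\Rightarrow4)$. Let $D_n,D_n'$ be diagonal matrices whose diagonal entries are i.i.d.\ with laws $\mu,\nu$, and let
$U_n$ be a Haar unitary matrix, all three being independent. Apply (\ref{main}) to $\xi=U_nD_nU_n^*$ and $\eta=D_n'$, and
divide by $n$. The left side is $\int f\,d\mu+\int f\,d\nu$. By asymptotic freeness (Voiculescu, 1991), the mean spectral
distribution of $\xi+\eta$ converges weakly to $\mu\boxplus\nu$. The spectra are uniformly bounded, so the right side tends to
$\int f\,d(\mu\boxplus\nu)$.

\subsection{Proof of Theorem 1: necessity of condition $1)$}

Inequality (\ref{main}) is an equality when $\xi\eta=0$. We perturb this case.

Let $x\ne y$, and let $f$ be smooth near $x$ and $y$. For small $\theta$, the roots $\lambda_1,\lambda_2$ of
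$(\lambda-x)(\lambda-y)=\theta$ are smooth in $(x,y,\theta)$, and
$\partial_\theta\lambda_1=-\partial_\theta\lambda_2=1/(\lambda_1-\lambda_2)$. So the first two derivatives of
$f(\lambda_1)+f(\lambda_2)$ in $\theta$ are $f'[\lambda_1,\lambda_2]$ and $f'[\lambda_1,\lambda_1,\lambda_2,\lambda_2]$. Thus
\begin{equation}\label{exp}
f(\lambda_1)+f(\lambda_2)=f(x)+f(y)+\theta f'[x,y]+\tfrac12\theta^2f'[x,x,y,y]+O(\theta^3).
\end{equation}

{\bf Lemma 2.} {\it
Let $f$ be continuous on $\R$ and smooth outside zero, with $f(0)=0$. Let $\alpha,\beta$ be independent real random variables
with finite disjoint sets of nonzero values, and put $J=\E\,\alpha\beta f'[\alpha,\beta]$. Then, as $\varepsilon\downarrow0$:

{\rm (a)} if $\xi=\alpha uu^T$ and $\eta=\beta vv^T$, where $u=(1,0)^T$ and $v=(\sqrt\varepsilon,\sqrt{1-\varepsilon})^T$, then
$$\E\tr\big(f(\xi+\eta)-f(\xi)-f(\eta)\big)=\varepsilon J+O(\varepsilon^2);$$

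{\rm (b)} if $\mu=(1-\varepsilon)\delta_0+\varepsilon\,{\rm Law}(\alpha)$ and
$\nu=(1-\varepsilon)\delta_0+\varepsilon\,{\rm Law}(\beta)$, then
$$\int f\,d(\mu\boxplus\nu)-\int f\,d\mu-\int f\,d\nu=\varepsilon^2J+O(\varepsilon^3).$$
}

{\it Proof.} (a) The matrix $\xi+\eta$ has trace $\alpha+\beta$ and determinant $(1-\varepsilon)\alpha\beta$.
Apply (\ref{exp}) with $\theta=\varepsilon\alpha\beta$.

(b) Let $X,Y$ be free, with laws $\mu,\nu$, in a von Neumann algebra with a faithful normal tracial state $\tau$.
First let $f(t)=t^k$, and expand $\tau((X+Y)^k)$ into words. For $0<i<k$, exactly $k$ words are cyclic shifts of $X^iY^{k-i}$,
and each has trace $\varepsilon^2\E\alpha^i\beta^{k-i}$. Together they contribute $\varepsilon^2J$.
Every other word containing both letters has a subsequence $X,Y,X,Y$ or $Y,X,Y,X$.
Its trace is a sum of products of free cumulants over the noncrossing partitions in which no block contains both letters
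(Nica and Speicher, 2006, Lecture~11). Such a partition has at least three blocks, and all free cumulants of $X$ and $Y$ are
$O(\varepsilon)$. This proves (b) for polynomials vanishing at zero.

Let $\Pi$ be the polynomial with $\Pi(0)=1$ whose zeros are the values of $\alpha$ and $\beta$, all simple.
Applying (b) to $\Pi^2-1$, for which $J=0$, we get
$$\int(\Pi^2-1)\,d(\mu\boxplus\nu)=-2\varepsilon+O(\varepsilon^3).$$
The support projection of $X+Y$ is dominated by the supremum of those of $X$ and $Y$, so
$(\mu\boxplus\nu)(\R\setminus\{0\})\le2\varepsilon$. Therefore
$$\int_{\R\setminus\{0\}}\Pi^2\,d(\mu\boxplus\nu)=O(\varepsilon^3).$$
For general $f$, choose a polynomial $p$ with $p(0)=0$ such that $p=f$ and $p'=f'$ at the zeros of $\Pi$.
On a fixed compact interval containing all the supports, $|f(t)-p(t)|\le C\,\Pi(t)^2{\bf 1}\{t\ne0\}$.
So replacing $f$ by $p$ changes the left side of (b) by $O(\varepsilon^3)$ and leaves $J$ unchanged. The lemma is proved.

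\medskip
{\bf Lemma 3.} {\it
Let $f\in C^1(\R)$ and $f(0)=0$. Suppose that $f'[z_1,z_2,z_3,z_4]\ge0$ for any four distinct nodes of which two are negative
and two are positive. Then $f$ has the form $(\ref{cube})$ with $b=f'(0)$.
}

{\it Proof.} Put $h(t)=f'[0,t]$ for $t\ne0$. Letting one node tend to zero, we obtain $h[z_1,z_2,z_3]\ge0$ for distinct
nonzero nodes that are not all of the same sign. That is, at the middle node of such a triple the graph of $h$ lies on or
below the chord.

Let $s<0<t$ be small. The triples $(s,1,2)$ and $(-2,-1,t)$ show that $h$ is bounded below near zero, and the triples
$(-1,s,1)$ and $(-1,t,1)$ show that it is bounded above. Let $c_-$ and $c_+$ be any limit points of $h$ at $0-$ and $0+$.
The triples $(s,t,1)$ give $c_+\le c_-$, and the triples $(-1,s,t)$ give $c_-\le c_+$.
Hence $h$ extends continuously to zero. Write $h(0)=2c$.

Letting one more node tend to zero, from a suitable side, gives $h[0,s,t]\ge0$ for all distinct nonzero $s,t$.
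This means that
$$q(t):=h[0,t]=\frac{f'(t)-b-2ct}{t^2}$$
is nondecreasing on $\R\setminus\{0\}$. The function $g$ defined by (\ref{cube}) is continuous, and $g'(t^3)=q(t)/3$ for $t\ne0$.
So $g$ is convex. The lemma is proved.

\medskip
Now let $f$ satisfy 3) or 4). Subtracting a linear function, we may assume that $f'(0)=0$.
Let $\kappa_\delta$ be a smooth probability density on $\R$ supported in $[1,1+\delta]$, and put
\begin{equation}\label{mol}
f_\delta(t)=\int f(rt)\kappa_\delta(r)\,dr.
\end{equation}
Both conditions are invariant under dilations, so $f_\delta$ satisfies the same condition as $f$.
It is smooth outside zero, and
$$f_\delta'(t)=-\frac1t\int f(rt)\,(r\kappa_\delta(r))'\,dr\to0\qquad\mbox{as }t\to0.$$
Thus $f_\delta\in C^1(\R)$ and $f_\delta'(0)=0$.

Apply Lemma~2 to $f_\delta$, taking centered $\alpha\in\{x_1,x_2\}$ and $\beta\in\{y_1,y_2\}$, where $x_1,y_1<0<x_2,y_2$ are
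distinct. Either condition gives $J\ge0$. For any function $h$ we have
$\E\,\alpha h(\alpha)=(h(x_2)-h(x_1))\E\alpha_+$, and similarly for $\beta$. By (\ref{dd}),
$$J=\E\alpha_+\,\E\beta_+\,(x_2-x_1)(y_2-y_1)\,f_\delta'[x_1,x_2,y_1,y_2].$$
Lemma~3 now gives $f_\delta(t)=c_\delta t^2+g_\delta(t^3)$ with convex $g_\delta$.
The inequalities $g_\delta(8)\ge8g_\delta(1)$ and $g_\delta(1)+g_\delta(-1)\ge0$ read
$$2f_\delta(1)-f_\delta(2)/4\le c_\delta\le(f_\delta(1)+f_\delta(-1))/2.$$
Since $f_\delta\to f$ pointwise, $c_\delta$ converges along some sequence $\delta\to0$. Along this sequence $g_\delta$ converges
pointwise to a convex function, and (\ref{cube}) follows. Theorem~1 is proved.

\subsection{Proofs of Corollaries 1 and 2}

Let $f$ be twice differentiable. For almost all $x<0<y$,
$$\frac{\partial^2}{\partial x\,\partial y}f'[x,y]=\frac{f''(x)+f''(y)-2f'[x,y]}{(y-x)^2}.$$
Under (\ref{hh}) the right side is nonnegative. Integrate over $[x_1,x_2]\times[y_1,y_2]$ with $x_2<0<y_1$ and use (\ref{dd}).
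This gives the hypothesis of Lemma~3, and hence (\ref{cube}).

Conversely, let (\ref{cube}) hold, so that $f'(t)=b+2ct+t^2q(t)$ with nondecreasing $q$. Then $f''(t)\ge2c+2tq(t)$ almost
everywhere. So, for almost all $x<0<y$,
$$(y-x)\big(f''(x)+f''(y)\big)-2\big(f'(y)-f'(x)\big)\ge2|xy|\big(q(y)-q(x)\big)\ge0.$$
This proves Corollary~1.

For Corollary~2, put $f(t)=\Phi(|t|)$. This function is nonnegative, convex, and of the form (\ref{cube}). The real-linear map
\begin{equation}\label{dil}
X\mapsto\widetilde X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}
\end{equation}
satisfies $\tr f(\widetilde X)=2\tr\Phi(|X|)$. We may assume that the right side of the required inequality is finite.
Since $\tr f$ is convex, Jensen's inequality shows that the corresponding expectations for all summands and partial sums are
finite too. It remains to apply Theorem~1 $k-1$ times.

\subsection{Proof of Theorem 2}

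For symmetrically distributed matrices, only the even part of $f$ contributes to (\ref{main}). So we may assume that $f(t)=g(t^2)$.
If $g$ is convex, then convexity of $\tr g$ and (\ref{rot}) give
$$\tfrac12\tr g\big((X+Y)^2\big)+\tfrac12\tr g\big((X-Y)^2\big)\ge\tr g(X^2+Y^2)\ge\tr g(X^2)+\tr g(Y^2).$$
Since $\xi+\eta$ and $\xi-\eta$ have the same distribution, (\ref{main}) follows.

Conversely, the inequality for size $n$ implies that for size $2$, and it passes to the even functions (\ref{mol}).
Apply Lemma~2(a) with symmetric $\alpha=\pm s$ and $\beta=\pm t$, where $s>t>0$. We obtain
$$0\le J=\frac{s^2t^2}{s^2-t^2}\left(\frac{f_\delta'(s)}{s}-\frac{f_\delta'(t)}{t}\right).$$
Hence $f_\delta(\sqrt u)$ is convex, and so is its limit $g(u)$.

\subsection{Proof of Theorem 3}

Let $f$ be a polynomial of degree at most $4$, with coefficient $a\ge0$ at $t^4$. A word in which $\xi$ or $\eta$ occurs exactly once
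has mean zero. So the right side of (\ref{shift}) minus the left side equals
$$a\,\E\big(4\tr\xi^2\eta^2+2\tr\xi\eta\xi\eta\big).$$
This is nonnegative, because $|\tr\xi\eta\xi\eta|\le\tr\xi^2\eta^2$ by the Cauchy--Schwarz inequality.

For the converse we may take $n=2$. The property is invariant under translations of $f$, and the asserted class of polynomials
is closed under pointwise limits. After convolution with a smooth compactly supported density, we may therefore assume that $f$ is smooth.

Let $\epsilon_1,\epsilon_2$ be independent symmetric signs. For a function $G$ of two variables put
$$\Delta G(s,t)=\E\big(G(\epsilon_1s,\epsilon_2t)-G(\epsilon_1s,0)-G(0,\epsilon_2t)+G(0,0)\big).$$
By (\ref{shift}), $\Delta G\ge0$ whenever $G(s,t)=\tr f(Z+sX+tY)$. If $G$ is smooth near the origin and $\Delta G\ge0$, then
the Taylor coefficient of $G$ at $s^2t^2$ is nonnegative. Scalar matrices thus give $f^{(4)}\ge0$.

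Next, by (\ref{exp}), as $w\to0$,
$$\tr f\begin{pmatrix}z+s&w\\w&z+t\end{pmatrix}=f(z+s)+f(z+t)+w^2f'[z+s,z+t]+o(w^2).$$
This also holds for $s=t$, when the eigenvalues are $z+s\pm w$. The operator $\Delta$ annihilates the first two terms. Hence it
is nonnegative on
$$f'[z+s,z+t]=\int_0^1f''\big(z+rs+(1-r)t\big)\,dr.$$
Therefore $f^{(6)}(z)\ge0$ for all $z$, that is, $f^{(4)}$ is convex.

Finally, for $y>0$ and real $p$, take
$$G(s,t)=\tr f\begin{pmatrix}p(s-t)&s+t\\s+t&y\end{pmatrix},$$
and put $R(y)=f'[0,0,0,y]$ and $T(y)=f'[0,0,y,y]$. Both are nonnegative, since $f^{(4)}\ge0$.
By (\ref{exp}) with $x=p(s-t)$ and $\theta=(s+t)^2$, the part of degree four in the Taylor expansion of $G$ is
$$\tfrac1{24}f^{(4)}(0)\,x^4+R\,x^2\theta+\tfrac12T\theta^2.$$
Its coefficient at $s^2t^2$ is $\frac14f^{(4)}(0)p^4-2Rp^2+3T$. This is nonnegative for every $p$, so $R^2\le KT$ with
$K=\frac34f^{(4)}(0)$.

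The function $V(y)=yR(y)=f'[0,0,y]-f'[0,0,0]$ has derivative $T$. Thus it is nondecreasing, and $V^2\le Ky^2V'$.
If $V(y)>0$, then $K>0$ and
$$\frac1{V(y)}\ge\int_y^\infty\frac{V'(r)}{V(r)^2}\,dr\ge\frac1{Ky}.$$
Hence, for all $y>0$,
$$\frac12\int_0^1(1-r)^2f^{(4)}(ry)\,dr=R(y)\le K.$$
So $f^{(4)}$ does not tend to $+\infty$ at $+\infty$. The same argument for $f(-t)$ shows that it does not tend to $+\infty$ at $-\infty$.
A convex function with these two properties is constant, and the theorem follows.

\subsection{Proof of Theorem 4}

For $\rho=1$ the two bounds are Jensen's inequality and the triangle inequality. Let $\rho>1$. By (\ref{dil}), we may assume that
the matrices are Hermitian. Let $G(x,y)$ be either of the functions
$$|x+y|^\rho-A_\rho(|x|^\rho+|y|^\rho),\qquad B_\rho(|x|^\rho+|y|^\rho)-|x+y|^\rho.$$
Put $\chi(t)=|t|^{\rho-1}\sgn t$ and $M(x,y)=\chi(x)y+\chi(y)x$. Both $G$ and $M$ are symmetric, even, and homogeneous of degree
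$\rho$, and $M$ has the sign of $xy$. So for $xy\ne0$ we can write $G/M=H(y/x)$, where $H(t)=H(1/t)$.

For $z,w>0$, take independent centered $\alpha\in\{1,-z/w\}$ and $\beta\in\{z,-1/w\}$. The ratio $\beta/\alpha$ takes the values
$z,\,1/z,\,-w,\,-1/w$, and $\E M(\alpha,\beta)=0$. By the definition of $A_\rho$ and $B_\rho$,
$$0\le\E G(\alpha,\beta)=\big(H(z)-H(-w)\big)\,\E M(\alpha,\beta)_+.$$
Hence there is a real $\lambda$ with $H(-w)\le\lambda\le H(z)$ for all $z,w>0$. This gives $G\ge\lambda M$ for $xy\ne0$, and by
continuity on all of $\R^2$.

Fix Hermitian $X,Y$, and let $m$ be the measure of Theorem~F. Differentiating its identity in $t$ at $(1,0)$ and in $s$ at $(0,1)$,
we find that
$$\int G\,dm\ge\lambda\int M\,dm=\lambda\tr\big(\chi(X)Y+\chi(Y)X\big).$$
The left side is the expression defining $G$, with $X,Y$ in place of $x,y$ and $\|\cdot\|_\rho$ in place of $|\cdot|$.
Now substitute $X=\xi$ and $Y=\eta$. The right side is integrable by H\"older's inequality and has mean zero by (\ref{ck}).
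This proves both bounds.

\section*{Appendix A. A function that is admissible only for $n=1$}

Let $f(t)=(t-1)_++(t-1)_+^3$, and let $f'$ be its left derivative. Consider
$$f(x+y)-f(x)-f(y)-f'(x)y-f'(y)x.$$
If $y\le1$, then $f(y)=f'(y)=0$, and this expression is nonnegative by convexity of $f$. The same holds if $x\le1$.
If $x=1+u$ and $y=1+v$ with $u,v>0$, it equals $2(u+v)+6uv>0$.
Hence (\ref{sc}) holds for all independent centered real $\xi,\eta$ for which the expectations exist.

Suppose that $f$ had the form (\ref{cube}). Since $f$ vanishes near zero and $g$ is locally Lipschitz, we would have $b=c=0$.
Then $f'(t)/t^2=(1+3(t-1)^2)/t^2$ would be nondecreasing for $t>1$. But its derivative at $1+$ is $-2$.
By Theorem~1, the inequality for this $f$ fails both for $2\times2$ matrices and for free convolution.

\end{document}
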